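# A Kruskal Theorem for Overlapping Cliques, and Optimal Rates for Generic Mixtures of Dependent Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite mixtures whose components are products of unspecified functions of known, possibly overlapping, groups of coordinates, called cliques. An example is a trivariate mixture with arbitrary pairwise interactions inside each component. We define a Kruskal rank for each clique. If the ranks are positive and satisfy Kruskal's inequality, and no coordinate lies in every clique of rank at least two, then the mixture determines its components, continuously in $L_1$. This requires neither smoothness nor genericity, and it contains the theorem of Allman, Matias and Rhodes on product mixtures.

On the unit cube, with at least three cliques and no coordinate common to all, we prove that unmixing is Lipschitz at an open dense set of mixtures with positive continuous components. At these mixtures, with $s$-Hölder log-densities and largest clique size $d$, the components can be estimated at rate $n^{-s/(2s+d)}$, which is optimal even for labelled data. The weights can be estimated at rate $n^{-1/2}$ when $s\ge d/2$. The maximum smoothed likelihood algorithm extends to this model with its descent property intact.

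Keywords: identifiability, Kruskal rank, Markov random fields, MM algorithms, nonparametric mixtures

## 1 Introduction

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $r$-dimensional observations with density

$$g(\mathbf x)=\sum_{j=1}^m\lambda_jf_j(\mathbf x),\tag{1}$$

where $m\ge2$ is known. Let $\mathcal C$ be a known family of subsets of $\{1,\dots,r\}$, called *cliques*, which cover all coordinates and none of which contains another. We assume that

$$\lambda_jf_j(\mathbf x)=\prod_{S\in\mathcal C}a_{jS}(\mathbf x_S)\tag{2}$$

for unspecified nonnegative factors $a_{jS}$, and we write $d$ for the largest clique size. Singleton cliques give conditional independence. The cliques $\{1,2\},\{2,3\},\{1,3\}$ give the *triangle model*, whose components need not satisfy any independence relation.

Under conditional independence, Hall and Zhou (2003) identified two components from three coordinates. Allman et al. (2009) used the theorem of Kruskal (1977) to identify any number of components with linearly independent marginals. Bonhomme et al. (2016) obtained rates for spectral estimators. Levine et al. (2011) introduced a smoothed likelihood and a monotone algorithm, studied further by Zhu and Hunter (2016) and Du Roy de Chaumaray et al. (2025).

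The usual way to allow dependence is to condition on some coordinates until three independent groups remain. Kasahara and Shimotsu (2009) do this for Markov chains. Anandkumar et al. (2012) do it for discrete graphical models with small separators and an isolated vertex. No such conditioning is available in the triangle model. Levine and Mazo (2022) instead add a parametric copula to the smoothed likelihood, and leave the general descent property open.

Our starting point is a feature of the smoother in Levine et al. (2011). It acts on log-densities, so it preserves (2) for every $\mathcal C$, which ordinary kernel smoothing does not. The method is therefore not tied to conditional independence. We show that the supporting theory is not tied to it either.

Theorem 1 extends Kruskal's criterion to overlapping cliques. Its proof evaluates the mixture at a random point and regards the resulting real number as a tensor over a countable subfield of $\mathbb R$. Over that field, overlapping cliques behave like independent coordinates. Theorem 2 shows that unmixing is generically Lipschitz whenever there are at least three cliques with no common coordinate. Sections 5 and 6 draw the consequences for estimation.

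## 2 Ranks for overlapping cliques

Each coordinate ranges over a standard Borel space with a $\sigma$-finite measure $\mu_k$. Let $\mathcal P$ be the set of integrable functions $\prod_Sa_S(\mathbf x_S)$ with finite, nonnegative, measurable factors. Following Zhu and Hunter (2016), we use $e_j=\lambda_jf_j$ as parameters. For $\mathbf e,\mathbf e'\in\mathcal P^m$, put

$$g_{\mathbf e}=\sum_je_j,\qquad \rho_p(\mathbf e,\mathbf e')=\min_\sigma\sum_j\|e'_{\sigma(j)}-e_j\|_p,$$

where $\sigma$ runs over permutations.

Let $A$ be the set of coordinates that lie in more than one clique. Let $\mathcal A_S$ consist of the finite sums of products of real measurable functions, each depending only on $\mathbf x_{S\cap S'}$ for some clique $S'\neq S$. These functions play the role of scalars.

**Definition.** Functions $a_j(\mathbf x_S)$, $j\in J$, are *free* if, for all $c_j\in\mathcal A_S$, the following holds at almost every $\mathbf x_{S\cap A}$: if $\sum_jc_ja_j=0$ for almost every $\mathbf x_{S\setminus A}$, then every $c_j$ is zero at that $\mathbf x_{S\cap A}$. The *rank* $\kappa_S$ is the largest $\kappa$ such that any $\kappa$ of $a_{1S},\dots,a_{mS}$ are free.

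If $S$ meets no other clique, freeness is linear independence. In the triangle model, it says that no nontrivial relation with finite-rank coefficients $c_j(x,y)=\sum_\nu u_{j\nu}(x)v_{j\nu}(y)$ holds on a set of positive measure. Our identifiability condition is

$$\min_S\kappa_S\ge1,\qquad\sum_S(\kappa_S-1)\ge2m-1,\qquad\bigcap_{S:\,\kappa_S\ge2}S=\emptyset.\tag{3}$$

For positive components, (3) holds as soon as three cliques with empty intersection have rank $m$. The next result, proved in Appendix 1, verifies this by differentiation.

**Proposition 1.** *Let the coordinates range over intervals with Lebesgue measure, and let $|S|\ge2$. Suppose that $a_{jS}=b_j\exp Q_j$, where $b_j$ is a product of positive measurable functions of proper subsets of $S$, and $Q_j$ is a polynomial in almost everywhere differentiable functions of single coordinates. If the mixed derivatives $\partial^{|S|}Q_j/\prod_{k\in S}\partial x_k$ are pairwise distinct almost everywhere, then $\kappa_S=m$.*

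**Remark:** For polynomial log-densities, this asks only that any two components differ in a monomial involving all the variables of $S$. Thus a trivariate normal mixture satisfies (3) in the triangle model if each off-diagonal precision entry takes $m$ distinct values. The proposition also applies to Gaussian copulas with component-specific margins.

## 3 Identifiability

Fix $\mathbf e\in\mathcal P^m$ satisfying (3), and let $\mathbf e^n\in\mathcal P^m$ satisfy $\|g_{\mathbf e^n}-g_{\mathbf e}\|_1\to0$. We may assume that each $\mu_k$ is a probability measure, because passing to equivalent measures changes neither ranks nor $L_1$ distances.

### 3.1 A random array

Let $Z_{k,i}\sim\mu_k$ be independent, for $i\in\mathbb N=\{0,1,\dots\}$. For $\mathbf i\in\mathbb N^r$, write $\mathbf Z_{\mathbf i}=(Z_{1,i_1},\dots,Z_{r,i_r})$. The arrays

$$\big(\mathbf Z_{\mathbf i},\ (a_{jS}(\mathbf Z_{\mathbf i}))_{j,S},\ (e^n_l(\mathbf Z_{\mathbf i}))_l\big)_{\mathbf i\in\mathbb N^r}$$

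are tight in the product topology. Take any subsequential limit in law, and denote its last part by $Y_l(\mathbf i)$. We call the numbers $a_{jS}(\mathbf Z_{\mathbf i})$ and $Y_l(\mathbf i)$ the *entries at* $\mathbf i$.

The limit is exchangeable in each position of $\mathbf i$ separately. Almost surely, $\sum_lY_l(\mathbf i)=\sum_je_j(\mathbf Z_{\mathbf i})$ for all $\mathbf i$. By the portmanteau theorem, each $Y_l$ is almost surely a pointwise limit of nonnegative arrays of the form $\prod_Sb_S(\mathbf i_S)$.

Let $I_S=\mathbb N^{S\setminus A}$, which is a single point if $S\subset A$. Write $\mathbf i[\iota]$ for $\mathbf i$ with its positions in $S\setminus A$ replaced by $\iota\in I_S$. If $\mathbf i$ and $\mathbf i'$ agree on $S\cap A$, then

$$Y_l(\mathbf i[\iota])\,Y_l(\mathbf i'[\iota'])=Y_l(\mathbf i[\iota'])\,Y_l(\mathbf i'[\iota]),\tag{4}$$

since this holds for factorized arrays. We use three further facts.

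*Replacement.* Suppose that finitely many entries satisfy a finite system of rational polynomial equations and inequalities. For any position $k$, the system remains true when the index $0$ in that position is replaced throughout by a suitable unused index. Indeed, the original event and its replacements form an exchangeable sequence, so almost surely the first occurs only if infinitely many do. There are countably many systems, so this holds for all of them simultaneously.

*Duplication.* Let $B\subset A$. Apply replacement to each $k\in B$ in turn, each time keeping both the old and the new system. This gives new indices such that the system holds after any subset of these replacements. We write $\mathbf i^T$ for the index in which the zeros on $T\subset B$ are kept and those on $B\setminus T$ are replaced.

*Inversion.* Let $\varphi$ be a positive function on the subsets of $B$ that is a limit of products $\prod_{S\in\mathcal D}\varphi_S(T\cap S)$ with nonnegative factors. The Möbius transform of $\log\varphi$ vanishes at sets contained in no member of $\mathcal D$. Hence $\varphi(B)$ is a product of integer powers of values $\varphi(T)$ with $T$ contained in a member of $\mathcal D$.

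All statements below about the array hold almost surely.

### 3.2 A tensor over a random field

Put $O(\mathbf i)=\{k\in A:i_k=0\}$. We define four kinds of subfield of $\mathbb R$:

- $\mathbb K_T$ is generated by the entries at all $\mathbf i$ with $O(\mathbf i)\subset T$.
- $\mathbb L_S$ is generated by the $\mathbb K_{S\cap S'}$ for cliques $S'\ne S$.
- $\mathbb M_S$ is generated by the $\mathbb K_{S'}$ for cliques $S'\ne S$.
- $\mathbb L$ is generated by all the $\mathbb L_S$.

Thus $\mathbb L_S\subset\mathbb K_S$ and $\mathbb L_S\subset\mathbb L\subset\mathbb M_S$. Let $W_S$ be the $\mathbb L$-span of $\mathbb K_S$.

**Lemma 1.** *Elements of $\mathbb K_S$ that are linearly independent over $\mathbb L_S$ remain so over $\mathbb M_S$. Moreover, multiplication defines an injective map from the tensor product $\bigotimes_SW_S^{I_S}$ over $\mathbb L$ into $\mathbb R^{\prod_SI_S}$.*

**Proof:** Suppose that $\sum_\nu c_\nu u_\nu=0$, with $u_\nu\in\mathbb K_S$, $c_\nu\in\mathbb M_S$ and some $c_\nu\neq0$. Clear denominators and apply replacement in every position of $A\setminus S$. The $u_\nu$ do not change. The $c_\nu$ become elements of $\mathbb L_S$, not all zero. This proves the first claim.

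Choose a basis of each $\mathbb K_S$ over $\mathbb L_S$. It spans $W_S$ over $\mathbb L$. In an $\mathbb L$-linear relation among products of basis elements, one from each clique, collect terms according to the element from one clique $S$. The resulting coefficients lie in $\mathbb M_S$, so they vanish. Repeating this for each clique shows that the relation is trivial.

Thus $\bigotimes_SW_S\to\mathbb R$ is injective. An element of $\bigotimes_SW_S^{I_S}$ is determined by its coordinate projections to $\bigotimes_SW_S$, so the second claim follows. □

We identify the *slice* $\{\mathbf i:\mathbf i_A=\mathbf 0\}$ with $\prod_SI_S$.

**Lemma 2.** *On the slice, each $Y_l$ is a product of vectors in $\mathbb K_S^{I_S}$, one for each clique.*

**Proof:** We may suppose that $Y_l(\mathbf i)>0$ at some $\mathbf i$ in the slice. On the slice, $Y_l$ is a limit of real product tensors. It therefore equals $Y_l(\mathbf i)\prod_Sv_S$, where $v_S(\iota)=Y_l(\mathbf i[\iota])/Y_l(\mathbf i)$.

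Replacement in the positions $A\setminus S$ gives an $\mathbf i'$ that agrees with $\mathbf i$ on $S$, with $O(\mathbf i')\subset S$ and $Y_l(\mathbf i')>0$. By (4),

$$v_S(\iota)=Y_l(\mathbf i'[\iota])/Y_l(\mathbf i')\in\mathbb K_S.$$

Duplication with $B=A$ makes every $Y_l(\mathbf i^T)$ positive. Inversion then writes the remaining scalar $Y_l(\mathbf i)$ as a product of elements of the fields $\mathbb K_S$. □

On the slice, $e_j$ is the product of the vectors $\alpha_{jS}$ that list the values of $a_{jS}$. These values do not depend on positions outside $S$, so $\alpha_{jS}\in\mathbb K_S^{I_S}$.

**Lemma 3.** *Any $\kappa_S$ of the vectors $\alpha_{1S},\dots,\alpha_{mS}$ are linearly independent over $\mathbb L$.*

**Proof:** Expand their coordinates in a basis of $\mathbb K_S$ over $\mathbb L_S$. By Lemma 1, a relation over $\mathbb L$ solves a homogeneous linear system with coefficients in $\mathbb L_S$. It therefore suffices to exclude relations over $\mathbb L_S$.

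The Aldous–Hoover theorem (Kallenberg, 2005, Chapter 7) represents a separately exchangeable array as $F((\xi_{T,\mathbf i_T})_{T\subset\{1,\dots,r\}})$, with $F$ measurable and the $\xi$'s independent and uniform. Comparing two indices that agree only in position $k$ shows that $Z_{k,i}$ is a function of $(\xi_\emptyset,\xi_{\{k\},i})$. By the law of large numbers, its conditional law given $\xi_\emptyset$ is $\mu_k$.

For $k\in A$, we may thus generate $\xi_{\{k\},0}$ from $\xi_\emptyset$, $Z_{k,0}$ and a new uniform variable. Collect the new variables and all the other $\xi$'s into $\boldsymbol\xi$, which is independent of $(Z_{k,0})_{k\in A}$. Every entry at $\mathbf i$ is then a function of $\boldsymbol\xi$ and $(Z_{k,0})_{k\in O(\mathbf i)}$.

Suppose that a nontrivial relation over $\mathbb L_S$ has positive probability. By countability, we may take its coefficients to be fixed polynomials in the generators of $\mathbb L_S$. For each value of $\boldsymbol\xi$, they are functions $c_j\in\mathcal A_S$ evaluated at $(Z_{k,0})_{k\in S\cap A}$.

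An infinite i.i.d. sample of random vectors almost surely spans the smallest subspace carrying their law. Applied to the diagonal indices in $I_S$, this shows that $\sum_jc_j\alpha_{jS}=0$ implies $\sum_jc_ja_{jS}=0$ for almost every $\mathbf x_{S\setminus A}$. By Fubini's theorem, some value of $\boldsymbol\xi$ contradicts freeness. □

We use Kruskal's theorem in the following form, valid over any field (Sidiropoulos and Bro, 2000; Rhodes, 2010; see Lovitz and Petrov, 2023, Theorem 1). Suppose that, in each of at least three vector spaces, any $\kappa_S\ge1$ of $v_{1S},\dots,v_{mS}$ are linearly independent, and that $\sum_S(\kappa_S-1)\ge2m-1$. Then every expression of $\sum_j\bigotimes_Sv_{jS}$ as a sum of at most $m$ product tensors has the same terms.

By Lemmas 1–3, the $Y_l$ are therefore a permutation of the $e_j$ on the slice, where the $e_j$ are distinct and nonzero. By exchangeability, each $\mathbf u\in\mathbb N^A$ has a unique permutation $\tau_{\mathbf u}$ such that

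$$Y_l(\mathbf i)=e_{\tau_{\mathbf u}(l)}(\mathbf Z_{\mathbf i})\quad\text{whenever }\mathbf i_A=\mathbf u.$$

**Lemma 4.** *The permutation $\tau_{\mathbf u}$ does not depend on $\mathbf u$.*

**Proof:** Let $\kappa_S\ge2$, let $\mathbf u$ vanish on $B=S\cap A$, and put $j=\tau_{\mathbf 0}(l)$ and $j'=\tau_{\mathbf u}(l)$. By (4), $\alpha_{jS}=c\,\alpha_{j'S}$ for some real $c>0$. We can therefore choose $\mathbf i$ and $\mathbf i'$ in the two slices, agreeing on $S$, with

$$Y_l(\mathbf i)=e_j(\mathbf Z_{\mathbf i})>0,\qquad Y_l(\mathbf i')=e_{j'}(\mathbf Z_{\mathbf i'})>0.$$

Duplicate this system on $B$. For $T\subset B$,

$$\varphi(T)\stackrel{\rm def}{=}\frac{a_{jS}(\mathbf Z_{\mathbf i^T})}{a_{j'S}(\mathbf Z_{\mathbf i^T})}=\frac{Y_l(\mathbf i^T)}{Y_l(\mathbf i'^T)}\prod_{S'\ne S}\frac{a_{j'S'}(\mathbf Z_{\mathbf i'^T})}{a_{jS'}(\mathbf Z_{\mathbf i^T})}.$$

The definition shows that $\varphi(T)\in\mathbb K_T$. For factorized arrays approximating $Y_l$, the $S$-factor cancels from the first ratio on the right. Inversion with $\mathcal D=\mathcal C\setminus\{S\}$ gives $c=\varphi(B)\in\mathbb L_S$, so $j=j'$ by Lemma 3.

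By exchangeability, $\tau_{\mathbf u}$ depends only on $\mathbf u_{S\cap A}$. By (3), each coordinate is missed by some such $S$. □

**Theorem 1.** *Suppose that $\mathbf e\in\mathcal P^m$ satisfies (3). If $\mathbf e^n\in\mathcal P^m$ and $\|g_{\mathbf e^n}-g_{\mathbf e}\|_1\to0$, then $\rho_1(\mathbf e^n,\mathbf e)\to0$. In particular, $g_{\mathbf e}$ determines the weights and component densities up to their order.*

**Proof:** Put $\delta^n_\sigma=\sum_j|e^n_{\sigma(j)}-e_j|$. These functions are uniformly integrable because $e^n_l\le g_{\mathbf e^n}$. If the conclusion fails, then for some $\epsilon>0$ and along a subsequence, $P\{\delta^n_\sigma(\mathbf Z_{\mathbf 0})\ge\epsilon\}\ge\epsilon$ for every $\sigma$.

Give each $\sigma$ its own diagonal index $\mathbf i_\sigma$. By independence, the event that $\delta_\sigma^n(\mathbf Z_{\mathbf i_\sigma})\ge\epsilon$ for all $\sigma$ has probability at least $\epsilon^{m!}$. This is a closed condition on the array, so the bound persists in a limit array. That contradicts Lemma 4. □

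For disjoint cliques, $A$ is empty, and Theorem 1 gives the result of Allman et al. (2009) on product mixtures.

## 4 Stability

Rates of convergence require a quantitative inverse. From now on, the sample space is $\Omega=[0,1]^r$ with Lebesgue measure. Let $\mathcal H$ be the space of sums of integrable functions of the $\mathbf x_S$. Let $\Theta$ be the set of $\mathbf e$ whose logarithms $\log e_j$ are continuous members of $\mathcal H$, with the uniform topology.

Call $\mathbf e\in\Theta$ *stable* if there are a neighbourhood of $\mathbf e$ in $\Theta$ and a constant $C$ such that

$$\rho_p(\tilde{\mathbf e},\mathbf e')\le C\,\|g_{\tilde{\mathbf e}}-g_{\mathbf e'}\|_p,\qquad p=1,2,\tag{5}$$

for every $\tilde{\mathbf e}$ in the neighbourhood and **every** $\mathbf e'\in\mathcal P^m$. The competitor $\mathbf e'$ need not be smooth, positive or close to $\mathbf e$. Stability is unaffected by rescaling $\mathbf e$ to total mass one.

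**Theorem 2.** *Suppose that there are at least three cliques and that no coordinate lies in all of them. There is a finite-dimensional space $\mathcal Q$ of $m$-tuples of polynomials in $\mathcal H$ with the following property: for every $\mathbf e\in\Theta$ with Lipschitz logarithms, $(e_j\exp P_j)_{j}$ is stable for almost every $(P_j)\in\mathcal Q$. In particular, the stable points are open and dense in $\Theta$.*

*For every other family $\mathcal C$, no member of $\Theta$ is identifiable within $\mathcal P^m$.*

**Proof:** The almost-everywhere statement is proved in Appendix 2. Density follows by polynomial approximation, and openness holds by definition.

For the converse, we may assume $e_1\neq e_2$, since otherwise weight can be moved between them. If $k$ lies in every clique, exchange $e_1$ and $e_2$ on $\{x_k<t\}$. If there are two cliques, write $e_j=a_jb_j$ with positive continuous factors and use

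$$a_1b_1+a_2b_2=(a_1+ta_2)b_1+a_2(b_2-tb_1)$$

for small $t>0$. In both cases, varying $t$ gives infinitely many representations. □

## 5 An MM algorithm

For $0<h<1$, let $K_h(\mathbf x,\mathbf u)=\prod_kk_h(x_k,u_k)$, where

$$k_h(x,u)=1+2(1-h^2)\sum_{\nu\ge1}e^{-\pi^2\nu^2h^2/2}\cos(\pi\nu x)\cos(\pi\nu u).$$

This is a normal kernel reflected at the endpoints, mixed with weight $h^2$ on the uniform density. It is symmetric, satisfies $h^2\le k_h\le2/h$, and has $\int k_h(x,u)(x-u)^2du\le2h^2$. As in Eggermont and LaRiccia (1995) and Levine et al. (2011), put

$$\mathcal Sf(\mathbf x)=\int K_h(\mathbf x,\mathbf u)f(\mathbf u)\,d\mathbf u,\qquad\mathcal Nf=\exp(\mathcal S\log f).$$

Let $\mathcal F$ be the set of densities $f$ with $\log f\in\mathcal H$. Since $\mathcal S$ maps $\mathcal H$ into itself, $\mathcal Nf\in\mathcal P$ for $f\in\mathcal F$. Jensen's inequality gives $\int\mathcal Nf\le1$. For weights $\boldsymbol\lambda$ and $f_j\in\mathcal F$, the objective is

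$$\ell_n(\mathbf f,\boldsymbol\lambda)=-\sum_{i=1}^n\log\sum_{j=1}^m\lambda_j\mathcal Nf_j(\mathbf X_i).$$

The M-step is an information projection (compare Csiszár, 1975).

**Lemma 5.** *If the density $q$ is bounded away from zero and infinity, then $\int q\log f$ has a unique maximizer $\Pi q$ over $\mathcal F$. Its clique marginals are those of $q$.*

**Proof:** The supremum lies between $0$ and $\int q\log q$. The normalized geometric mean of $f,f'\in\mathcal F$ is in $\mathcal F$, and its value exceeds the average of theirs by $-\log\int\sqrt{ff'}$. This gives uniqueness. It also shows that a maximizing sequence $f_n$ is Cauchy in Hellinger distance.

Take a subsequence converging in $L_1$ and almost everywhere to $f$. Fatou's lemma, applied to $q(f_n-1-\log f_n)\ge0$, shows that $\log f$ is integrable and that $f$ attains the supremum. An integrable function lies in $\mathcal H$ exactly when its mixed differences vanish almost everywhere over every set of coordinates contained in no clique. This property passes to the limit, so $f\in\mathcal F$. Perturbing $\log f$ by bounded functions of $\mathbf x_S$ gives the marginals. □

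Starting from positive weights and $f_j^0\in\mathcal F$, repeat the following steps.

- **E-step:** Set $w^t_{ij}=\lambda^t_j\mathcal Nf^t_j(\mathbf X_i)\big/\sum_l\lambda^t_l\mathcal Nf^t_l(\mathbf X_i)$.
- **M-step, part 1:** Set $\lambda_j^{t+1}=n^{-1}\sum_iw^t_{ij}$.
- **M-step, part 2:** Set $f_j^{t+1}=\Pi q_j^t$, where $q_j^t=(n\lambda_j^{t+1})^{-1}\sum_iw^t_{ij}K_h(\mathbf X_i,\cdot)$.

For singleton cliques, $\Pi q$ is the product of the marginals of $q$, and we recover the algorithm of Levine et al. (2011). Their majorization carries over. By Jensen's inequality, $\ell_n$ is majorized at the current iterate, up to a constant, by

$$-\sum_{i,j}w_{ij}^t\log\{\lambda_j\mathcal Nf_j(\mathbf X_i)\}=-n\sum_j\lambda_j^{t+1}\Big(\log\lambda_j+\int q_j^t\log f_j\Big).$$

The two M-steps minimize this expression, which proves the following.

**Theorem 3.** *For every $\mathcal C$, $\ \ell_n(\mathbf f^{t+1},\boldsymbol\lambda^{t+1})\le\ell_n(\mathbf f^t,\boldsymbol\lambda^t)$.*

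## 6 Inference for the parameters

We use an inequality of the type given by Barron and Cover (1991).

**Lemma 6.** *Let $\hat q$ be an estimator with values in a finite set $\mathcal G$ of positive integrable functions. Suppose that $\prod_i\hat q(\mathbf X_i)\ge\prod_iq^*(\mathbf X_i)$ for a fixed positive integrable $q^*$. Then*

$$E\Big\{\|\sqrt{\hat q}-\sqrt g\|_2^2+1-\int\hat q\Big\}\le\int g\log\frac g{q^*}+\frac{2\log|\mathcal G|}n.$$

**Proof:** Put $\alpha(q)=\int\sqrt{qg}$. Summing over $\mathcal G$ gives $E\{\alpha(\hat q)^{-n}\prod_i(q^*/g)^{1/2}(\mathbf X_i)\}\le|\mathcal G|$. Apply Jensen's inequality, and note that the quantity in braces in the lemma is $2-2\alpha(\hat q)\le-2\log\alpha(\hat q)$. □

### 6.1 Maximum smoothed likelihood

Let the true $f_j$ belong to $\mathcal F$. Let $(\hat{\mathbf f},\hat{\boldsymbol\lambda})$ be an estimator that minimizes $\ell_n$ globally to within $1$, and put $\hat e_j=\hat\lambda_j\hat f_j$. For $1/n\le h<1$, define

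$$\beta_h=\sum_j\int e_j(\log f_j-\mathcal S\log f_j),\qquad\epsilon_n^2=\beta_h+\frac{(\log n)^{1+d/2}}{nh^d}.$$

If the $\log f_j$ are bounded, then $\beta_h\to0$ as $h\to0$.

**Theorem 4.** *(a) If (3) holds and $\epsilon_n\to0$, then $\rho_1(\hat{\mathbf e},\mathbf e)\to0$ in probability.*

*(b) If $\mathbf e$ is stable with Lipschitz logarithms and $h=n^{-1/(d+2)}\sqrt{\log n}$, then*
$$E\rho_1(\hat{\mathbf e},\mathbf e)=O\big(n^{-1/(d+2)}\sqrt{\log n}\big).$$

**Proof:** We first bracket the functions $\lambda\mathcal Nf=\exp(\mathcal SU)$, where $U=\log(\lambda f)$. Since $\int U^+\le1$,

$$\mathcal SU\le(2/h)^r-h^{2r}\int U^-.$$

Hence either $\lambda\mathcal Nf\le1/n$ everywhere, or $\|U\|_1\le n^C$.

In the second case, truncating the cosine series of $\mathcal SU$ at frequency $Ch^{-1}\sqrt{\log n}$ changes it by at most $1/(2n)$. Only frequencies supported in a clique occur, so $O(h^{-d}(\log n)^{d/2})$ coefficients remain. Rounding them gives a finite set $\mathcal G$ with $\log|\mathcal G|\le Ch^{-d}(\log n)^{1+d/2}$. Every smoothed mixture lies below a member of $\mathcal G$ and within $C/n$ of it in $L_1$.

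Apply Lemma 6 to the bracket of $\hat q=\sum_j\hat\lambda_j\mathcal N\hat f_j$, with $q^*=e^{-1/n}\sum_j\lambda_j\mathcal Nf_j$. The log-sum inequality gives $\int g\log(g/q^*)\le\beta_h+1/n$. Therefore

$$E\|\sqrt{\hat q}-\sqrt g\|_2^2+E\Big(1-\int\hat q\Big)\le C\epsilon_n^2.\tag{6}$$

Next we remove the smoothing. The eigenvalues of $\mathcal S$ lie in $[0,1]$, and $\sqrt{\mathcal Nf}\le\mathcal S\sqrt f$. Thus

$$\|\sqrt f-\mathcal S\sqrt f\|_2^2\le1-\|\mathcal S\sqrt f\|_2^2,\qquad\|\mathcal S\sqrt f-\sqrt{\mathcal Nf}\|_2^2\le\|\mathcal S\sqrt f\|_2^2-\int\mathcal Nf.$$

It follows that $\|\sqrt f-\sqrt{\mathcal Nf}\|_2^2\le2(1-\int\mathcal Nf)$. By (6), both $\|\hat q-g\|_1$ and $\|\hat e_j-\hat\lambda_j\mathcal N\hat f_j\|_1$ have expectation $O(\epsilon_n)$.

Since $\hat\lambda_j\mathcal N\hat f_j\in\mathcal P$, Theorem 1 gives (a). Part (b) follows from (5) and

$$\beta_h=\tfrac12\sum_j\iint K_h(\mathbf x,\mathbf u)\{e_j(\mathbf x)-e_j(\mathbf u)\}\log\frac{e_j(\mathbf x)}{e_j(\mathbf u)}\,d\mathbf x\,d\mathbf u\le Ch^2.\qquad\square$$

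### 6.2 Optimal rates

For $s>0$, let $\Theta_{s,R}$ consist of the $\mathbf e\in\Theta$ of total mass one whose logarithms have Hölder $C^s$ norm at most $R$.

**Theorem 5.** *There are estimators $\tilde{\mathbf e}$ and $\check{\boldsymbol\lambda}$, depending only on the data and $(\mathcal C,m,s,R)$, with the following property. Every stable $\mathbf e^0\in\Theta_{s,R}$ has a neighbourhood in $\Theta_{s,R}$ on which, uniformly,*

$$E\rho_2(\tilde{\mathbf e},\mathbf e)^2\le Cn^{-2s/(2s+d)},\qquad E\min_\sigma\sum_j|\check\lambda_{\sigma(j)}-\lambda_j|\le C\big(n^{-1/2}+n^{-2s/(2s+d)}\big).$$

*If the logarithms of $\mathbf e^0$ have norm less than $R$, the first rate cannot be improved on that neighbourhood, even when the component labels are observed.*

**Proof:** Put $\epsilon=n^{-s/(2s+d)}$. The ANOVA terms of $\log e_j$ are Hölder functions of at most $d$ variables. Hence $\Theta_{s,R}$ contains a uniform $\epsilon$-net of log-cardinality $O(\epsilon^{-d/s})$. Let $\tilde{\mathbf e}$ maximize the likelihood of the first half of the sample over this net. The densities are bounded below, so the nearest net point has Kullback–Leibler divergence $O(\epsilon^2)$. They are also bounded above, so Lemma 6 and (5) give the first bound.

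On $\Theta_{s,R}$, the $L_2$ and uniform topologies agree, by compactness. Outside an event of probability $O(\epsilon^2)$, a relabelling of $\tilde{\mathbf e}$ therefore lies in the neighbourhood where (5) holds. Apply (5) with $e'_l=\tilde e_l\exp(tV_l)$, for continuous $V_l\in\mathcal H$, and let $t\to0$. This yields

$$\sum_l\|\tilde e_lV_l\|_1\le C\Big\|\sum_l\tilde e_lV_l\Big\|_1.$$

By the Hahn–Banach theorem, there are functions $\psi_j$ with $\|\psi_j\|_\infty\le C$ such that

$$\int(\psi_j-1_{\{l=j\}})\,\tilde e_lV=0\quad\text{for all }l\text{ and all continuous }V\in\mathcal H.\tag{7}$$

For each net point, fix a solution of (7) whose supremum norm is within $1$ of the infimum, or take $\psi_j=0$ if no bounded solution exists. Let $\check\lambda_j$ be the average of $\psi_j$ over the second half of the sample, truncated to $[0,1]$. Off the exceptional event, this average has conditional variance $O(1/n)$. With $V_l=\log(e_l/\tilde e_l)$, equation (7) shows that its conditional bias is

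$$\int\psi_jg-\lambda_j=\sum_l\int(\psi_j-1_{\{l=j\}})\,\tilde e_l\,(e^{V_l}-1-V_l)=O\{\rho_2(\tilde{\mathbf e},\mathbf e)^2\}.$$

This proves the second bound.

For the lower bound, take $|S|=d$ and let $\phi^0$ be the $S$-marginal of $f_1^0$. Replace $f_1^0$ by $f_1^0\phi/\phi^0$, where $\phi$ ranges over the densities in a small $C^s$ ball about $\phi^0$. With labels observed, this submodel is the problem of estimating the $d$-variate density $\phi$ from at most $n$ observations. Its minimax squared $L_2$ risk is at least of order $n^{-2s/(2s+d)}$ (Yang and Barron, 1999). □

## 7 Discussion

Kruskal's criterion does not depend on the three views being disjoint. For any number of components, three coordinates suffice under (3) even when every pair interacts. At stable mixtures with Hölder log-densities, the missing labels affect only the constant in the rate for the components. For the triangle model with Lipschitz log-densities, the rates are $n^{-1/4}$ for the components and $n^{-1/2}$ for the weights.

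Some condition on the interactions is unavoidable. If all pairs are cliques, a mixture of product densities is not identifiable in $\mathcal P^m$, because exchanging two components on $\{x_1<t\}$ creates only pairwise interactions. We do not claim that (3) is necessary.

Three limitations remain. The cliques and $m$ are taken as known. The Lipschitz bound is proved generically, without explicit constants, and not under (3) alone. Finally, Theorems 4 and 5 concern global optimizers, and we have not shown that the algorithm of Section 5 finds one.

## Appendix 1: Verifying the rank condition

We use a theorem of Ax (1971). Let $D$ be a derivation, with kernel $F$, on a field of characteristic zero. Suppose that $z_i\neq0$ and $Dz_i=z_iD\xi_i$ for $i=1,\dots,\nu$, and that the $D\xi_i$ are linearly independent over $\mathbb Q$. Then $F(\xi_1,\dots,\xi_\nu,z_1,\dots,z_\nu)$ has transcendence degree at least $\nu+1$ over $F$.

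**Proof of Proposition 1:** Suppose that the factors are not free, and absorb the $b_j$ into the coefficients. Then $\sum_jc_je^{Q_j}=0$ and $(c_j)\ne0$ on a set $E$ of positive measure. Each $c_j$ is a polynomial in functions that omit some coordinate of $S$.

Write $\mathbf x_S=(x,\mathbf y)$ and $q=|S|$. Draw one value of $x$ and $N$ values of each coordinate of $\mathbf y$, independently from laws equivalent to Lebesgue measure. List the resulting grid as $\mathbf y_i$, $1\le i\le N^{q-1}$. By repeated use of Jensen's inequality, all the $(x,\mathbf y_i)$ lie in $E$ with positive probability. In addition, almost surely,

$$\partial_x(Q_j-Q_{j'})(x,\mathbf y_i)\notin\operatorname{span}_{\mathbb Q}\{\partial_xQ_l(x,\mathbf y_{i'}):i'\ne i,\ l\le m\}\quad\text{for all }i\text{ and }j\ne j'.\tag{8}$$

To see (8), note that a function of one variable has at most countably many zeros at which its derivative exists and is nonzero. A rational relation holding on a set of positive measure can therefore be differentiated almost everywhere on that set. Differentiating in each coordinate of $\mathbf y_i$ removes all other grid points and contradicts the hypothesis.

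Fix a grid for which both properties hold on a set of $x$ of positive measure. Let $F_*$ be the countable field generated by the polynomial coefficients and the grid values of the functions not involving $x$. Consider the countable ring generated over $F_*$ by the functions of $x$ occurring in the $Q_j$ and by the $e^{Q_j(x,\mathbf y_i)}$. Choose $x_0$ in the set at which all members of this ring are differentiable, and at which those that vanish have derivative zero.

Differentiation at $x_0$ is then a well-defined derivation on the ring of values. Extend it to a derivation $D$ of $\mathbb R$, with kernel $F\supset F_*$.

Put $\xi_{ij}=Q_j(x_0,\mathbf y_i)$ and $z_{ij}=e^{\xi_{ij}}$. Let $F_0$ be generated over $F$ by the values, at the points $(x_0,\mathbf y_i)$, of the functions making up the $Q_j$ and $c_j$. Each such function that involves $x$ omits another coordinate, so $F_0$ has transcendence degree at most $CN^{q-2}$ over $F$. Define

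$$F_i=F_{i-1}(z_{i1},\dots,z_{im}),\qquad\Lambda_i=\operatorname{span}_{\mathbb Q}\{D\xi_{i'j}:i'\le i,\ j\le m\},\qquad\nu_i=\dim\Lambda_i/\Lambda_{i-1}.$$

Choose $t_1,\dots,t_{\nu_i}$ among the $z_{ij}$ whose logarithmic derivatives form a basis of $\Lambda_i/\Lambda_{i-1}$. A product of rational powers with logarithmic derivative zero lies in $F$. Hence each $z_{ij}$ is a monomial in the $t$'s, with rational exponents, times a nonzero element algebraic over $F_{i-1}$. By (8), these $m$ monomials are distinct.

The relation $\sum_jc_jz_{ij}=0$ therefore makes the $t$'s algebraically dependent over $F_{i-1}$. So $F_i$ has transcendence degree at most $\nu_i-1$ over $F_{i-1}$. The last field has transcendence degree at most $CN^{q-2}+\sum_i\nu_i-N^{q-1}$ over $F$, whereas Ax's theorem requires at least $\sum_i\nu_i+1$. This is impossible for $N\ge C$. □

## Appendix 2: Some properties of finite grids

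Assume that there are at least three cliques, with no common coordinate. On a finite product grid $G$, let $\mathcal H_G$ be the space of sums of clique functions, and let $\bar{\mathcal P}_G$ be the closure of $\exp\mathcal H_G$. Call a positive factorized tuple $\mathbf e$ *good* on $G$ if both of the following hold.

(i) If $V_j\in\mathcal H_G$ and $\sum_je_jV_j=0$, then every $V_j=0$.

(ii) Up to order, $\mathbf e$ is the only tuple in $\bar{\mathcal P}_G^m$ with sum $g_{\mathbf e}$.

The task is to find a good grid through *every* point of $\Omega$. The first step uses the standard tangent-space approach to tensor identifiability (Chiantini and Ottaviani, 2012) and the dimension theory of semialgebraic sets (Bochnak et al., 1998).

**Lemma 7.** *For large $N$, on a grid with all sides $N$ or $N+1$, the positive factor values that are not good form a semialgebraic set with empty interior.*

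**Proof:** Goodness is a semialgebraic condition, so it suffices to treat factor values that are algebraically independent over $\mathbb Q$.

*Property (i).* We prove this with sides $N-1$ allowed as well. It holds whenever some maximal minor, a rational polynomial in the factors, is nonzero. One real example therefore suffices. Take all factor values to be independent random signs, and use the normalized inner product on $G$.

Fix $j\ne l$ and cliques $S,S'$, possibly equal. Let $\phi$ depend on $\mathbf x_S$ and $\psi$ on $\mathbf x_{S'}$, and choose a third clique $T$. There are two cases.

- If $T$ has a coordinate outside $S\cup S'$, then on each line in that direction $\phi\psi$ is constant and $e_je_l$ consists of independent signs.
- Otherwise, $T$ contains some $k\in S\setminus S'$ and $k'\in S'\setminus S$. On each $(k,k')$-plane, $e_je_l$ is a matrix of independent signs, $\phi$ depends only on $x_k$, and $\psi$ depends only on $x_{k'}$.

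A line average exceeds $\epsilon$ in absolute value, or a matrix has operator norm above $\epsilon(N-1)$, with probability exponentially small in $N$. There are only polynomially many lines and planes. By the Cauchy–Schwarz inequality, some choice of signs therefore satisfies $|\langle e_j\phi,e_l\psi\rangle|\le\epsilon\|\phi\|\|\psi\|$ in all cases.

The ANOVA decomposition writes each $V_j$ as a sum of $|\mathcal C|$ clique functions of norm at most $\|V_j\|$. Thus

$$\Big\|\sum_je_jV_j\Big\|^2\ge(1-m|\mathcal C|^2\epsilon)\sum_j\|V_j\|^2,$$

which gives (i) for small $\epsilon$.

*Property (ii).* By (i), the sum map on $\bar{\mathcal P}_G^m$ is an immersion at $\mathbf e$, and its image has dimension $M=m\dim\mathcal H_G$. Consider the images of tuples having a zero entry, the images of positive tuples at which the rank is below $M$, and the points near which the image is not a $C^1$ manifold of dimension $M$. These form a semialgebraic set of dimension less than $M$, defined over $\mathbb Q$. Its preimage cannot contain our factors, since it would then contain a neighbourhood of them.

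Any other representation $\mathbf e'$ is therefore positive and has the same tangent space:

$$\sum_le_l'\mathcal H_G=\sum_je_j\mathcal H_G.$$

Fix $l$, a clique $S$ and a value $\mathbf s$, and write $e_l'1_{\{\mathbf x_S=\mathbf s\}}=\sum_je_jV_j^{\mathbf s}$. Applying (i) on each subgrid $\{x_k\ne s_k\}$, $k\in S$, shows that $V_j^{\mathbf s}$ vanishes off $\{\mathbf x_S=\mathbf s\}$. Its mixed differences over $S\cup\{k\}$ vanish for $k\notin S$, so it is constant on that set.

Summing over $\mathbf s$ gives $e'_l=\sum_je_jV_j$ with $V_j$ depending only on $\mathbf x_S$. By (i), the $V_j$ are the same for every $S$. No coordinate lies in all cliques, so they are constants $c_j$.

Take $m+1$ boxes of size $2\times\dots\times2$ sharing no coordinate values. On each, the products of $e_l'$ over the even and the odd vertices are equal. If two constants are nonzero, say $c_1$ and $c_2$, this is a nontrivial polynomial relation over $\mathbb Q(c_1,\dots,c_m)$ among the factors on that box. Indeed, it fails when $e_1=1$, $e_2$ is the indicator of a vertex, and the other components are zero.

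These $m+1$ relations involve disjoint sets of algebraically independent numbers. That is impossible over a field of transcendence degree at most $m$. So each $e_l'$ is a multiple of a single $e_j$, and (ii) follows from the linear independence of the $e_j$. □

For a grid $G$ and a point $\mathbf x$ sharing no coordinate value with it, let $G\vee\mathbf x_S$ be the grid enlarged by the values $x_k$, $k\in S$. The next lemma is a prevalence statement in the sense of Hunt et al. (1992).

**Lemma 8.** *There is a finite-dimensional polynomial space $\mathcal Q$ such that, for every $\mathbf e\in\Theta$ with Lipschitz logarithms, almost every perturbation $(e_j\exp P_j)$ has the following properties. No two components agree on a nonempty open set. For every $\mathbf x\in\Omega$, there is a grid $G$ sharing no coordinate value with $\mathbf x$, on which the components take distinct values, such that the perturbed tuple is good on $G\vee\mathbf x$.*

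**Proof:** Fix $J=r+r|\mathcal C|+1$ base grids of side $N$ sharing no coordinate values. Let $P_j=\sum_SP_{jS}(\mathbf x_S)$, with degree at most $JN$ in each variable. Take Lipschitz log-factors for $\mathbf e$, and add $P_{jS}$ to them. For almost all coefficients, the components take distinct values at every base-grid point and every rational point.

Fix $S$ and $r+1$ base grids, and let $\mathbf x_S$ share no coordinate value with them. Let $\mathbf v$ list the log-factor values on the $r+1$ grids $G\vee\mathbf x_S$. By interpolation, $\mathbf v$ is a surjective affine function of the coefficients.

The only factor values shared between these grids are the $a_{jS}(\mathbf x_S)$. They can be changed arbitrarily without changing the components, by rescaling $a_{jS}$ and inversely rescaling another factor. So, for any fixed shared values, Lemma 7 shows that failure on one grid has codimension at least one in its remaining values. Failure on all $r+1$ grids therefore confines $\mathbf v$ to finitely many manifolds of codimension at least $r+1$, which do not depend on $\mathbf x_S$.

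Locally, the coefficient vector is a Lipschitz function of $\mathbf x_S$, $\mathbf v$ and complementary linear coordinates. Since $\mathbf x_S$ has dimension at most $r$, the coefficients for which all $r+1$ grids fail at some $\mathbf x_S$ form a null set. Discard these finitely many null sets.

Now take any $\mathbf x$. At most $r$ base grids share a coordinate value with it, and for each $S$ at most $r$ others fail. Hence some $G$ has $G\vee\mathbf x_S$ good for every $S$.

Any representation on $G\vee\mathbf x$ agrees with the given one on these subgrids. The labelling is the same on all of them, because the components are distinct on $G$. At any other point, the set $T$ of new coordinates lies in no clique. The multiplicative mixed-difference identity over $T$ determines the value there from positive values at points with fewer new coordinates. Induction gives (ii), and the additive identity gives (i) in the same way. □

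**Lemma 9.** *A tuple $\mathbf e\in\Theta$ with the properties in Lemma 8 is stable.*

**Proof:** Fix $\mathbf x$, its grid $G'=G\vee\mathbf x$, and a point $\mathbf o\in G$. Label a competitor $\mathbf e'$ so that its values at $\mathbf o$ are in the same order as those of $\mathbf e$, breaking ties by a fixed rule. For all positive factorized $\tilde{\mathbf e}$ near $\mathbf e$ on $G'$ and all $\mathbf e'\in\bar{\mathcal P}_{G'}^m$, we claim that

$$\max_{G'}\sum_j|e_j'-\tilde e_j|\le C\max_{G'}|g_{\mathbf e'}-g_{\tilde{\mathbf e}}|.\tag{9}$$

Otherwise, the ratio of the two maxima diverges along a sequence with $\tilde{\mathbf e}\to\mathbf e$. Since $0\le e'_j\le g_{\mathbf e'}$, the right maximum then tends to zero. Property (ii) and the labelling force $\mathbf e'\to\mathbf e$. But (i) makes the sum map bi-Lipschitz near $\mathbf e$, a contradiction.

Now move each coordinate value of $G'$ independently and uniformly within a small neighbourhood in $[0,1]$. By continuity, (9) still holds for all $\tilde{\mathbf e}$ near $\mathbf e$ in $\Theta$ and all $\mathbf e'\in\mathcal P^m$. Raise it to the power $p$ and take expectations. Each grid point has a bounded density, and the labelling, which depends only on $\mathbf o$, is independent of the moved point $\mathbf x$. Hence there is a fixed relatively open box $B\ni\mathbf x$ such that, for some permutation $\sigma$,

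$$\sum_j\|e'_{\sigma(j)}-\tilde e_j\|_{L_p(B)}\le C\eta,\qquad\eta=\|g_{\mathbf e'}-g_{\tilde{\mathbf e}}\|_p.$$

Cover $\Omega$ by finitely many such boxes. If two overlapping boxes had different permutations, two components of $\tilde{\mathbf e}$ would be within $C\eta$ of each other on the overlap. This is impossible when $\eta$ is below a fixed threshold and $\tilde{\mathbf e}$ is near $\mathbf e$. Since $\Omega$ is connected, one permutation then serves everywhere, which gives (5).

Above the threshold, (5) follows from $\rho_p\le m(\eta+2\|g_{\tilde{\mathbf e}}\|_p)$. □

Lemmas 8 and 9 complete the proof of Theorem 2.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Anandkumar, A., Hsu, D., Huang, F., and Kakade, S. M. (2012). Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.

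Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bonhomme, S., Jochmans, K., and Robin, J.-M. (2016). Estimating multivariate latent-structure models. *Annals of Statistics*, 44:540–563.

Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, 33:1018–1037.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158.

Du Roy de Chaumaray, M., Levine, M., and Marbac, M. (2025). Rates of convergence of maximum smoothed log-likelihood estimators for semi-parametric multivariate mixtures. arXiv:2511.04226.

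Eggermont, P. P. B. and LaRiccia, V. N. (1995). Maximum smoothed likelihood density estimation for inverse problems. *Annals of Statistics*, 23:199–220.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 31:201–224.

Hunt, B. R., Sauer, T., and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27:217–238.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

Kasahara, H. and Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica*, 77:135–175.

Levine, M., Hunter, D. R., and Chauveau, D. (2011). Maximum smoothed likelihood for multivariate mixtures. *Biometrika*, 98:403–416. Earlier version: Purdue University Technical Report 10-02.

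Levine, M. and Mazo, G. (2022). A smoothed semiparametric likelihood for estimation of nonparametric finite mixture models with a copula-based dependence structure. arXiv:2212.06748.

Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 11. arXiv:2103.15633.

Rhodes, J. A. (2010). A concise proof of Kruskal's theorem on tensor decomposition. *Linear Algebra and its Applications*, 432:1818–1824.

Sidiropoulos, N. D. and Bro, R. (2000). On the uniqueness of multilinear decomposition of N-way arrays. *Journal of Chemometrics*, 14:229–239.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599.

Zhu, X. and Hunter, D. R. (2016). Theoretical grounding for estimation in conditional independence multivariate finite mixture models. *Journal of Nonparametric Statistics*, 28:683–701.
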